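# Tight Worst-Case Margin Bounds over All Norms and Feature Maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The guarantees of a large margin classifier depend on a feature map and on a norm. For the $p$-norm, $p\ge2$, they are governed by $(p-1)/\gamma^2$, where $\gamma$ is the margin. In a general normed space the statistical counterpart of this quantity is $T^2/\gamma^2$, where $T$ is the type 2 constant. We determine how small it can be made, in the worst case, when both the norm and the features are tailored to the concept class.

Every finite class $\mathcal H$ of VC dimension $d\ge1$ has margin 1 in a normed space with $T^2=O(\sqrt{d\log|\mathcal H|})$. For every $d\ge2$ there are arbitrarily large classes on which no norm and no feature map improves this by more than an absolute constant factor. For half-planes on the $N\times N$ grid the optimum is $\Theta(\sqrt{\log N})$.

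The same proofs show that the class of all half-planes, and an infinite class of VC dimension 2, have no positive margin in any normed space where large margin classification is learnable. By contrast, all finite classes of VC dimension 1 have constant margin in a single space of type 2.

**Keywords:** Large Margin, VC Dimension, Rademacher Type, Feature Maps, Lower Bounds

## 1. Introduction

A large margin method rests on two choices: the features that represent an instance, and the norm that measures the margin. Kernel methods exploit the first choice. The algorithm ALMA$_p$ of Gentile (2001) exploits the second. It approximates the maximal $p$-norm margin $\gamma$ within a factor $1-\alpha$ after $O\big((p-1)/(\alpha^2\gamma^2)\big)$ corrections, and the ratio $(p-1)/\gamma^2$ also controls how many random examples suffice for generalization. The case $p=2$ accommodates kernels, while a value of $p$ logarithmic in the number of features gives the behavior of Winnow. Gentile's experiments show that the choice of norm can matter a great deal.

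How much can be gained if both choices are left completely free? The number of examples needed to learn a class of binary concepts is determined by its VC dimension $d$. If suitable features and a suitable norm always brought the margin bound down to a function of $d$, margins would account for all of binary learnability.

For a general norm, the role of $p-1$ in generalization bounds is taken by $T^2$, the squared type 2 constant. One always has $T^2/\gamma^2\ge d$. For a finite class $\mathcal H$, the logarithmic choice of $p$ achieves $O(\log|\mathcal H|)$. We show that for $d\ge2$ the worst-case optimum is the geometric mean of these two values,
$$\Theta\Big(\sqrt{d\,\log|\mathcal H|}\Big).$$

Our first contribution is a norm that achieves this value on every finite class, with margin 1. It combines a Lipschitz norm with a $p$-norm, where $p$ is of order $\sqrt{d\log|\mathcal H|}$.

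Our second contribution is a matching lower bound, valid for all norms and feature maps at once. The hard classes consist of affine hyperplanes over a ring of truncated polynomials. We also prove the square root law for ordinary half-planes on a grid. Finally, we extend the lower bound to the fat-shattering dimension, for margins at most $1/2$ and suitable classes that are large enough in terms of $d$. These lower bounds concern guarantees that depend only on the space and the margin. The classes themselves are easy to learn by other means.

Limits on *Euclidean* margins have been studied since Ben-David et al. (2002) and Forster (2002). Hatami et al. (2022) proved that half-planes on a grid have polynomially small Euclidean margin. We obtain the same conclusion in every learnable normed space. Mendelson (2005) showed that most classes cannot be represented well in a space fixed beforehand, whereas here the space may depend on the class.

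The connection between learnability and Rademacher type is due to Gurvits (2001) and Mendelson and Schechtman (2004). Ashlagi et al. (2026) asked whether margin-based learning always reduces to linear classification in a Banach space. Their negative answer uses problems with a variable margin parameter, whose sample complexity grows faster than any polynomial in $1/\gamma$. Our examples are ordinary binary classes of VC dimension 2 or 3, and we exclude every positive margin. The scheme behind our lower bounds comes from Lafforgue's (2009) work on group representations, as explained in Remark 6.

Section 2 fixes the notation. Section 3 presents the norm and proves the square root law. Section 4 treats half-planes, the fat-shattering dimension and classes of VC dimension 1. Section 5 lists open problems.

## 2. Preliminaries and notation

A *concept class* is a set $\mathcal H\subseteq\{-1,+1\}^{\mathcal X}$. When $\mathcal H$ is finite we may assume that $\mathcal X$ is finite, by merging instances that no concept distinguishes. The symbol $\log$ denotes the base 2 logarithm. The letter $C$ denotes absolute constants that may change from line to line, and $\sigma_1,\sigma_2,\dots$ are independent uniform signs.

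Let $E\ne\{0\}$ be a real normed space. We write $w\cdot z$ for the value of a linear functional $w$ at $z\in E$. We say that $\mathcal H$ *has margin $\gamma>0$ in $E$* if there are a feature map $\phi$ from $\mathcal X$ to the unit ball of $E$ and functionals $w_h$ of dual norm at most 1 such that
$$h(x)\;w_h\cdot\phi(x)\ge\gamma\qquad\text{for all }h\in\mathcal H,\ x\in\mathcal X .$$
The space and the map may depend on $\mathcal H$ in any way. Kernels correspond to Hilbert spaces.

We use three measures of the capacity of $E$.

- The *Rademacher average* is $\rho_m(E)=\sup\mathbb E\big\|\frac1m\sum_{i=1}^m\sigma_iz_i\big\|$, where the supremum is over $z_1,\dots,z_m$ in the unit ball.
- The *type 2 constant* $T(E)$ is the least $T$ such that $\mathbb E\|\sum_i\sigma_iz_i\|^2\le T^2\sum_i\|z_i\|^2$ for all finite sequences in $E$.
- The *fat-shattering dimension* $\mathrm{fat}_E(\gamma)$ is the largest number of points in the unit ball on which every labeling is realized with margin $\gamma$ by a functional of norm at most 1.

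Averaging over the omitted index shows that $\rho_m$ is nonincreasing in $m$. Clearly $1/m\le\rho_m\le T/\sqrt m$, and $\mathrm{fat}_E(\gamma)\ge m$ implies $\rho_m\ge\gamma$. Hence a class of VC dimension $d$ with margin $\gamma$ in $E$ satisfies
$$d\le\mathrm{fat}_E(\gamma)\le T(E)^2/\gamma^2 .$$
For the $p$-norm with $p\ge2$ one has $T^2\le p-1$. This follows by averaging over signs the smoothness inequality used to analyze ALMA$_p$.

The standard margin bound (Koltchinskii and Panchenko, 2002; Mohri et al., 2018) is as follows. With probability $1-\delta$ over $m$ independent examples in the unit ball, every functional of norm at most 1 that has margin $\gamma$ on the sample has error at most
$$\frac{2\rho_m(E)}{\gamma}+\sqrt{\frac{\ln(1/\delta)}{2m}} .\tag{1}$$
This bound is vacuous while $\rho_m>\gamma/2$, and its first term is small once $m$ is a large multiple of $T^2/\gamma^2$. In the other direction, any learner that handles all margin $\gamma$ problems in $E$ needs $\Omega(\mathrm{fat}_E(\gamma))$ examples.

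We call $E$ *learnable* if $\mathrm{fat}_E(\gamma)<\infty$ for some $\gamma<1$. In that case $\rho_m(E)<1$ for $m>\mathrm{fat}_E(\gamma)$. Indeed, any $m$ points in the unit ball then have a signed sum of norm at most $m-(1-\gamma)$, since otherwise the norming functionals of the signed sums would shatter them.

**Remark 1** *A bias term changes $T^2/\gamma^2$ by a constant factor only. If $\gamma\le1$ we may assume that the bias $b_h$ satisfies $|b_h|\le2$. The vectors $(\phi(x),1)/\sqrt2$ and $(w_h,b_h)/\sqrt5$ then give margin $\gamma/\sqrt{10}$ in $E\oplus_2\mathbb R$, which has the same type 2 constant as $E$.*

The next lemma lets us apply $\rho_m$ to vectors of unequal lengths.

**Lemma 2** *For all $z_1,\dots,z_m\in E$,*
$$\Big(\mathbb E\Big\|\frac1m\sum_i\sigma_iz_i\Big\|^2\Big)^{1/2}\le\rho_m(E)^{1/4}\Big(\frac1m\sum_i\|z_i\|^2\Big)^{1/2}.$$

**Proof.** Normalize so that $\frac1m\sum_i\|z_i\|^2=1$, and let $\lambda>0$. Split each vector radially as $z_i=z_i'+z_i''$, with $\|z_i'\|\le\lambda$ and
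$$\|z_i''\|=\max\{0,\|z_i\|-\lambda\}\le\|z_i\|^2/(4\lambda).$$
The variable $\|\frac1m\sum_i\sigma_iz_i'\|$ is at most $\lambda$ and has mean at most $\lambda\rho_m$. Its root mean square is therefore at most $\lambda\sqrt{\rho_m}$. The vectors $z_i''$ contribute at most $1/(4\lambda)$. Take $\lambda=\frac12\rho_m^{-1/4}$. ■

## 3. The square root law

Figure 1 defines the norm used for the upper bound. Its vectors are real functions on $\mathcal H$, so there is one feature per concept.

---

**The space $E(\mathcal H)$**, for a finite class $\mathcal H$ of VC dimension $d\ge1$.

- Set $p=2\sqrt{d\log|\mathcal H|}$.
- For a probability measure $\mu$ on $\mathcal X$, set $\delta_\mu(h,h')=2\sqrt{\mu\{x:h(x)\ne h'(x)\}}$.
- Let $\Lambda$ be the set of $f\in[-1,1]^{\mathcal H}$ for which some $\mu$ satisfies $|f(h)-f(h')|\le\delta_\mu(h,h')$ for all $h,h'$.
- **Norm** on $\mathbb R^{\mathcal H}$: $\ \|f\|=\min_g\big(\|g\|_\Lambda+\|f-g\|_p\big)$, where $\|\cdot\|_\Lambda$ is the norm with unit ball $\Lambda$.
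- **Features and weights:** $\ \phi(x)=(h(x))_{h\in\mathcal H}$ and $w_h\cdot f=f(h)$.

Figure 1: The normed space associated with a concept class.

---

The set $\Lambda$ is convex because $\delta_\mu^2$ is linear in $\mu$. It is compact and symmetric, and the uniform measure shows that it contains a neighborhood of 0. So it is indeed the unit ball of a norm.

The two terms of the norm handle different scales. The $p$-norm absorbs all oscillations of size below $|\mathcal H|^{-1/p}$, and contributes about $p$ to $T^2$. About $(\log|\mathcal H|)/p$ dyadic scales remain, and the Lipschitz term pays about $d$ for each. Our value of $p$ balances the two costs.

For the lower bound, let $R_k=\mathbb F_2[t]/(t^k)$ be the ring of binary polynomials modulo $t^k$. For $d\ge2$, the class $\mathcal H_{d,k}$ has instances $(x,y)\in R_k^{d-1}\times R_k$. It has one concept for each $(a,b)\in R_k^{d-1}\times R_k$, defined by
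$$h_{a,b}(x,y)=+1\iff y=a\cdot x+b .$$

**Lemma 3** *The class $\mathcal H_{d,k}$ has $2^{dk}$ concepts and VC dimension $d$. If it has margin $\gamma$ in $E$, then for all positive integers $n,L$ with $nL\le k$,*
$$\gamma\le2^{n-1}\,\rho_{(d-1)n}(E)^{L/4}.\tag{2}$$

**Proof.** Distinct pairs $(a,b)$ give distinct concepts. Let $e_1,\dots,e_{d-1}$ be the standard basis of $R_k^{d-1}$. The $d$ instances $(0,0),(e_1,0),\dots,(e_{d-1},0)$ are shattered.

Now take $d+1$ instances $(x_i,y_i)$. Lift the vectors $(x_i,1)$ to $\mathbb F_2[t]^d$, where they satisfy a nontrivial linear relation. After dividing by a power of $t$, some coefficient of this relation has constant term 1, and so is invertible in $R_k$. Hence one vector, say $(x_0,1)$, is an $R_k$-linear combination of the others. Two affine functions that agree at the other $x_i$ must agree at $x_0$. If some concept is positive on all $d+1$ instances, no concept is negative on $(x_0,y_0)$ alone. Thus the VC dimension is $d$.

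We turn to (2). Write $a_i=\sum_{u<k}a_{i,u}t^u$. We group the first $nL$ digits of each coordinate into *windows*
$$I_l=\{1,\dots,d-1\}\times\{(l-1)n,\dots,ln-1\},\qquad l=1,\dots,L .$$
For $j=(i,u)\in I_l$, put $\xi_j=t^{k-1-u}e_i$. Then
$$a\cdot\xi_j=\underbrace{\sum_{v<(l-1)n}a_{i,v}\,t^{k-1-u+v}}_{r_j(a)}\;+\;\underbrace{\sum_{(l-1)n\le v\le u}a_{i,v}\,t^{k-1-u+v}}_{s_j(a)} .$$
The term $r_j$ depends only on digits in earlier windows. The term $s_j$ depends only on digits in $I_l$. It lies in the additive subgroup $\Gamma=t^{k-n}R_k$, which has order $2^n$ and is the same for all windows.

For $\mathbf j=(j_1,\dots,j_L)\in I_1\times\dots\times I_L$, set $x(\mathbf j)=\sum_l\xi_{j_l}$ and
$$F(\mathbf j,y)=\tfrac12\big[\phi(x(\mathbf j),y)-\phi(x(\mathbf j),y+t^{k-1})\big].$$
Then $\|F\|\le1$ everywhere. The margin condition gives $w_{h_{a,b}}\cdot F(\mathbf j,a\cdot x(\mathbf j)+b)\ge\gamma$. With all expectations uniform, it follows that
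$$\big\|\mathbb E_{\mathbf j}F(\mathbf j,\,a\cdot x(\mathbf j)+b)\big\|\ge\gamma\qquad\text{for all }a,b.\tag{3}$$

For a character $\chi:\Gamma\to\{-1,+1\}$, let $F_\chi(\mathbf j,y)=\mathbb E_{s\in\Gamma}\,\chi(s)F(\mathbf j,y+s)$. We have $\|F_\chi\|\le1$, and $F_\chi(\mathbf j,y+s)=\chi(s)F_\chi(\mathbf j,y)$ for $s\in\Gamma$. Adding $t^{k-1}$ to $y$ changes the sign of $F$. So $F$ is the sum of the $F_\chi$ over the $2^{n-1}$ characters with $\chi(t^{k-1})=-1$.

Fix one such character. For $0\le l\le L$ define
$$G_l(a,j_{l+1},\dots,j_L,b)=\mathbb E_{j_1,\dots,j_l}\,F_\chi\Big(\mathbf j,\ b+\sum_{l'\le l}a\cdot\xi_{j_{l'}}\Big).$$
This function depends on $a$ only through the first $l$ windows, and adding $s\in\Gamma$ to $b$ multiplies it by $\chi(s)$. Consequently
$$G_l(a,j_{l+1},\dots,j_L,b)=\frac1{|I_l|}\sum_{j\in I_l}\chi(s_j(a))\;G_{l-1}\big(a,j,j_{l+1},\dots,j_L,b+r_j(a)\big).\tag{4}$$

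For $j=(i,u)$, the sign $\chi(s_j(a))$ equals $(-1)^{a_{i,u}}$ times a sign determined by the digits $a_{i,v}$ of the same window with $v<u$. The map from the digits in $I_l$ to these signs is triangular, hence bijective. So the signs in (4) are independent and uniform. The vectors that they multiply do not depend on the digits in $I_l$.

Apply Lemma 2 to (4) with all other variables fixed, and then average over those variables. The shifts $r_j(a)$ disappear because $b$ is uniform. We obtain
$$\big(\mathbb E\|G_l\|^2\big)^{1/2}\le\rho_{(d-1)n}^{1/4}\,\big(\mathbb E\|G_{l-1}\|^2\big)^{1/2}.$$
Thus $G_L$ has root mean square norm at most $\rho_{(d-1)n}^{L/4}$. The vector in (3) is the sum of the functions $G_L$ over $2^{n-1}$ characters, which proves (2). ■

We can now state the main result. Part 1 applies to every finite class, and part 2 shows that it cannot be improved.

**Theorem 4**

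*1. Every finite class $\mathcal H$ of VC dimension $d\ge1$ has margin 1 in the space $E(\mathcal H)$ of Figure 1, and*
$$T(E(\mathcal H))^2\le C\sqrt{d\log|\mathcal H|}.$$

*2. Let $d\ge2$ and $k\ge1$. Suppose that $\mathcal H=\mathcal H_{d,k}$ has margin $\gamma$ in a normed space $E$. Then $\rho_m(E)>\gamma/2$ for all $m\le\frac18\sqrt{d\log|\mathcal H|}$, so that (1) is vacuous at these sample sizes. Moreover,*
$$\frac{T(E)^2}{\gamma^2}\ge\frac1{32}\sqrt{d\log|\mathcal H|}.$$

**Proof.** 1. Taking $\mu$ to be the point mass at $x$ shows that $\phi(x)\in\Lambda$, so $\|\phi(x)\|\le1$. Both $\|\cdot\|_\Lambda$ and $\|\cdot\|_p$ dominate $\|\cdot\|_\infty$, so each $w_h$ has dual norm at most 1. The margin is $h(x)^2=1$.

Put $J=\lceil(\log|\mathcal H|)/p\rceil$, so that $\|f\|_p\le2^J\|f\|_\infty$ for all $f$. We claim that
$$\mathbb E\Big\|\sum_i\sigma_ig_i\Big\|^2\le C\,dJ\sum_i\|g_i\|_\Lambda^2\qquad\text{for all }g_1,\dots,g_m .\tag{5}$$

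Assume that the $g_i$ are nonzero and that $\sum_i\|g_i\|_\Lambda^2=1$. Let $\mu_i$ witness $g_i/\|g_i\|_\Lambda\in\Lambda$. Set
$$\mu=\sum_i\|g_i\|_\Lambda^2\,\mu_i,\qquad\delta=\delta_\mu,\qquad Z=\sum_i\sigma_ig_i .$$
For all $h,h'$ we then have
$$\sum_ig_i(h)^2\le1,\qquad\sum_i\big(g_i(h)-g_i(h')\big)^2\le\delta(h,h')^2 .\tag{6}$$

We use Dudley's (1978) chaining method with two standard facts. First, consider $M$ Rademacher sums whose coefficient vectors have Euclidean norm at most $v$. Their maximum absolute value has root mean square at most $Cv\sqrt{\ln(2M)}$. Second, a subset of $\mathcal H$ whose members pairwise disagree with $\mu$-probability at least $\eta\in(0,1]$ has at most $e(d+1)(2e/\eta)^d$ elements (Haussler, 1995).

For $r\ge J$, let $\mathcal N_r$ be a maximal subset of $\mathcal H$ with pairwise $\delta$-distances greater than $2^{-r}$. Let $\pi_r(h)\in\mathcal N_r$ lie within distance $2^{-r}$ of $h$. The second fact gives $\ln(2|\mathcal N_r|)\le Cdr$. Choose $Q\ge J$ so large that $\delta(h,\pi_Q(h))=0$ for all $h$, and define
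$$U=\max\Big\{\max_{h\in\mathcal N_J}|Z(h)|,\ \max_{h\ne h'\in\mathcal N_J}\frac{|Z(h)-Z(h')|}{\delta(h,h')}\Big\},$$
$$V=\sum_{r=J}^{Q-1}\ \max_{h\in\mathcal N_{r+1}}|Z(h)-Z(\pi_r(h))| .$$
By (6) and the first fact,
$$(\mathbb EU^2)^{1/2}\le C\sqrt{dJ},\qquad(\mathbb EV^2)^{1/2}\le C\sum_{r\ge J}2^{-r}\sqrt{d(r+1)}\le C\,2^{-J}\sqrt{dJ}.$$

Let $\tilde Z(h)$ be the value $\min_{h'\in\mathcal N_J}\big(Z(h')+U\delta(h,h')\big)$, clipped to $[-U,U]$. This function agrees with $Z$ on $\mathcal N_J$ and is $U$-Lipschitz for $\delta$. Hence $\|\tilde Z\|_\Lambda\le U$.

For any $h$, the concept $h^*=\pi_J\pi_{J+1}\cdots\pi_Q(h)$ satisfies $\delta(h,h^*)\le2^{1-J}$ and $|Z(h)-Z(h^*)|\le V$. So $\|Z-\tilde Z\|_\infty\le V+2^{1-J}U$, and
$$\|Z\|\le\|\tilde Z\|_\Lambda+\|Z-\tilde Z\|_p\le3U+2^JV .$$
This proves (5).

Given vectors $z_i$, write $z_i=g_i+g_i'$ with $\|z_i\|=\|g_i\|_\Lambda+\|g_i'\|_p$. Apply (5) to the $g_i$ and the type 2 inequality of the $p$-norm to the $g_i'$. The result is $T\le C\sqrt{dJ}+\sqrt{p-1}$. Since $d\le\log|\mathcal H|$, both $dJ$ and $p$ are at most $2\sqrt{d\log|\mathcal H|}$. Part 1 follows.

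2. Here $\sqrt{d\log|\mathcal H|}=d\sqrt k$. It suffices to find an integer $m_0\ge d\sqrt k/8$ with $\rho_{m_0}>\gamma/2$. The two assertions then follow from the monotonicity of $\rho_m$ and from $\rho_{m_0}\le T/\sqrt{m_0}$.

If $k\le3$, take $m_0=d$, for which $\rho_d\ge\gamma$. If $k\ge4$, take $n=\lfloor\sqrt k/2\rfloor$, $L=4n$ and $m_0=(d-1)n\ge d\sqrt k/8$. If we had $\rho_{m_0}\le\gamma/2$, inequality (2) would give
$$\gamma\le2^{n-1}(\gamma/2)^n\le\gamma/2,$$
which is impossible. ■

**Remark 5** *The $p$-norm bounds cannot reach the square root. By Theorem 3, part 2, of Gentile (2001), ALMA$_p$ with $\alpha=1$ makes at most $(p-1)/\gamma^2+1$ mistakes on data of $p$-norm margin $\gamma$. On $\mathcal H_{d,k}$ an adversary can force $(d-1)k$ mistakes. It fixes $b=0$ and, for each $i$ and for $u=0,\dots,k-1$ in turn, presents*
$$x=t^{k-1-u}e_i,\qquad y=\sum_{v<u}a_{i,v}t^{k-1-u+v}.$$
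*The label is $+1$ exactly when the still undecided digit $a_{i,u}$ is 0. Since also $(p-1)/\gamma^2\ge1$, every feature map and every $p\ge2$ give $(p-1)/\gamma^2\ge\frac14\log|\mathcal H_{d,k}|$.*

*This order is attained. The features of Figure 1, normalized in the $p$-norm, have margin $|\mathcal H|^{-1/p}$. The choice $p=2\ln|\mathcal H|$, as in Gentile's Remark 6, makes this margin constant.*

**Remark 6** *The proof of Lemma 3 pays once to project on the characters of a small subgroup, and then gains a fixed factor in each of many stages. This scheme is due to Lafforgue (2009). He applied it to averages over lines in rings such as $R_k$, with a Fourier transform at each stage, bounded through a theorem of Bourgain (1982). Although he did not consider classifiers, his estimate implies that the margin of $\mathcal H_{2,k}$ decays exponentially in any fixed space of nontrivial type. Our stages are Rademacher averages, which is what gives the sharp dependence on the space and on $d$.*

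## 4. Further results

### 4.1 Half-planes

The square root law also holds for the most familiar linear classifiers. For $N\ge2$, let $\mathcal P_N$ be the class of half-planes restricted to the grid $\{0,\frac1N,\dots,\frac{N-1}N\}^2$.

**Theorem 7**

*1. For every $\beta\in(0,1)$ there is a constant $C_\beta$ with the following property. If $\mathcal P_N$ has margin $\gamma$ in $E$ and $\rho_n(E)\le\beta$ for some $n\ge1$, then*
$$\gamma\le C_\beta^{\,n}\,N^{-1/(C_\beta n)}.$$

*2. Over all spaces $E$ and margins $\gamma$ of $\mathcal P_N$ in $E$, the infimum of $T(E)^2/\gamma^2$ is $\Theta(\sqrt{\log N})$. So is the least $m$ for which $\rho_m(E)\le\gamma/2$ can hold.*

The real line has no finite subgroup to play the part of $\Gamma$, so we use narrow frequency bands instead. Related iterations over the integers and the reals were carried out for uniformly convex spaces by Oppenheim (2023) and de Laat and de la Salle (2023). We assume no convexity beyond that of a norm.

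**Proof.** 1. We may assume that $N>16$. By passing to the span of the features, we may also assume that $E$ has finite dimension. Put $\theta=(1+\beta^{1/4})/2<1$. Let $B=2^s\ge16$ be a power of 2 that depends only on $\beta$ and will be fixed below. Put $\kappa=B^{-n-1}$.

For $G:\mathbb R^2\to E$, let $\|G\|_2^2=\iint\|G(x,y)\|^2\,dx\,dy$ and $(S_uG)(x,y)=G(x,y+u)$. Convolutions and Fourier transforms are taken in $y$. Say that $G$ has *width* $W$ if it vanishes for $x$ outside some interval of length $W$. For such $G$ and an interval $I$, define
$$\mathsf RG(a,b)=\int G(x,ax+b)\,dx,\qquad\|\mathsf RG\|_I^2=\frac1{|I|}\int_I\int_{\mathbb R}\|\mathsf RG(a,b)\|^2\,db\,da .$$
The Cauchy–Schwarz inequality gives
$$\|\mathsf RG\|_I\le\sqrt W\,\|G\|_2.\tag{7}$$

*Narrow bands.* Fix an even real Schwartz function $\omega$ whose transform $\hat\omega(\zeta)=\int\omega(y)e^{-i\zeta y}dy$ takes values in $[0,1]$, equals 1 on $[-1,1]$, and vanishes outside $[-2,2]$. Set
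$$\omega_\lambda(y)=\lambda\omega(\lambda y),\qquad K_{\eta,\kappa}(y)=2\cos(\eta y)\,\omega_{\kappa\eta}(y).$$
For $\eta\ge1$, let $\mathcal B_\eta$ consist of the square integrable $G$ whose Fourier transform is supported in $\big||\zeta|-\eta\big|\le\kappa\eta$. Each such $G$ equals $K*G$, where $K=K_{\eta,\kappa}$. We have $\|K'\|_1\le C\eta$, and for every integer $q$,
$$\|K(\cdot+q\pi/\eta)-(-1)^qK\|_1\le2\|\omega_{\kappa\eta}(\cdot+q\pi/\eta)-\omega_{\kappa\eta}\|_1\le C\kappa|q| .$$
Therefore, for $G\in\mathcal B_\eta$, integer $q$ and real $v$,
$$\|\partial_yG\|_2\le C\eta\|G\|_2,\qquad\|S_{(q+v)\pi/\eta}G-(-1)^qG\|_2\le C(\kappa|q|+|v|)\,\|G\|_2.\tag{8}$$

*One stage.* Fix $\eta$. Let $M(A,W)$ be the least constant such that $\|\mathsf RG\|_I\le M(A,W)\|G\|_2$ for all intervals $I$ of length $A$ and all $G\in\mathcal B_\eta$ of width $W$. We claim that
$$M(A,W)\le\theta\;M\Big(AB^{-n-1},\ W+\frac{\pi B^n}{\eta A}\Big).\tag{9}$$

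Let $a$ be uniform in $I$, and consider the binary expansion of $(a-\min I)/A$. Call $\varepsilon_1,\dots,\varepsilon_n$ its digits in positions $s,2s,\dots,ns$. Write
$$a=a_0+\alpha+a',\qquad\alpha=A\sum_{u=1}^n\varepsilon_uB^{-u}.$$
Here $a_0$ collects $\min I$ and the other digits among the first $(n+1)s$. The remainder $a'$ is uniform in $[0,A']$, where $A'=AB^{-n-1}$. The three parts are independent.

For $i=1,\dots,n$, put $\xi_i=\pi B^i/(\eta A)$. Then $\alpha\xi_i=(q_i+v_i)\pi/\eta$, where $q_i=\sum_{u\le i}\varepsilon_uB^{i-u}$ and $0\le v_i\le2/B$. The integer $q_i$ is at most $B^n$ and has the parity of $\varepsilon_i$.

Let $G_i(x,y)=G(x+\xi_i,y+a_0\xi_i)$. Substituting $x+\xi_i$ for $x$ in the integral gives
$$\mathsf RG(a,b)=\mathsf R\big(S_{(\alpha+a')\xi_i}G_i\big)(a,b)\qquad\text{for each }i.$$
Moreover,
$$S_{(\alpha+a')\xi_i}G_i=(-1)^{\varepsilon_i}G_i+\big(S_{\alpha\xi_i}-(-1)^{\varepsilon_i}\big)G_i+\int_0^{A'}\mathbf 1\{r\le a'\}\;\xi_i\,S_{(\alpha+r)\xi_i}\partial_yG_i\,dr .$$

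Fix $a_0$ and the digits $\varepsilon_u$, so that $a$ ranges over an interval $I'$ of length $A'$. On the right side, $a'$ occurs only in the scalar indicator, which is at most 1. All the functions there belong to $\mathcal B_\eta$, and all vanish for $x$ outside one interval of length $W+\xi_n$. Average over $i$ and use Minkowski's inequality, (8), and the identities $\kappa B^n=1/B$ and $A'\xi_n\eta=\pi/B$. This gives
$$\|\mathsf RG\|_{I'}\le M(A',W+\xi_n)\Big(\Big\|\frac1n\sum_i(-1)^{\varepsilon_i}G_i\Big\|_2+\frac CB\|G\|_2\Big).$$

The functions $G_i$ do not depend on the digits $\varepsilon_u$, and $\|G_i\|_2=\|G\|_2$. Take the root mean square over these digits, applying Lemma 2 at each point $(x,y)$, and then take the root mean square over $a_0$. We get
$$\|\mathsf RG\|_I\le M(A',W+\xi_n)\,(\beta^{1/4}+C/B)\,\|G\|_2 .$$
Fix $B$ so large that $\beta^{1/4}+C/B\le\theta$. This proves (9).

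Starting from $A=1/2$ and $W=1$, apply (9) a total of $L(\eta)=\lfloor(\log_B\eta)/(n+1)\rfloor$ times. The width grows by at most $4\pi B^{(n+1)L(\eta)-1}/\eta\le1$ in all. By (7),
$$M(1/2,1)\le\sqrt2\;\theta^{L(\eta)}.\tag{10}$$

*The margin condition.* For $(x,y)\in[0,1)^2$, let $F(x,y)$ be the feature vector of the grid point obtained by rounding both coordinates down. Set $F=0$ elsewhere. Then $F$ has width 1 and $\|F\|_2\le1$. Let
$$\psi=\tfrac N2\big(\mathbf 1_{[1/N,\,2/N]}-\mathbf 1_{[-2/N,\,-1/N]}\big).$$

Take $a\in I=[0,\frac12]$, $b\in[\frac18,\frac38]$, $x\in[0,1)$ and $1/N\le|u|\le2/N$. The point $(x,ax+b+u)$ lies in $[0,1)^2$, and rounding keeps it strictly on the same side of the line $y=ax+b$. Applying the functional of the half-plane above this line shows that $\|\mathsf R(\psi*F)(a,b)\|\ge\gamma$. Hence
$$\|\mathsf R(\psi*F)\|_I\ge\gamma/2.\tag{11}$$

*Decomposition into bands.* Put $\psi_0=\psi*(\omega_{N^{3/2}}-\omega_{N^{1/2}})$. The total variation of $\psi$ is $2N$, so
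$$\|\psi-\psi*\omega_{N^{3/2}}\|_1\le CN^{-1/2}.$$
Also, $\psi$ has integral 0, $L_1$ norm 1 and support in $[-2/N,2/N]$, so
$$\|\psi*\omega_{N^{1/2}}\|_1\le CN^{-1/2}.$$
Thus $\|\psi-\psi_0\|_1\le CN^{-1/2}$. The transform of $\psi_0$ is supported in $N^{1/2}\le|\zeta|\le2N^{3/2}$.

By scaling, $c_\kappa=\int_0^\infty\hat K_{\eta,\kappa/2}(\zeta)\,d\eta/\eta$ does not depend on $\zeta\ne0$. It satisfies $c_\kappa\ge\ln\frac{1+\kappa/2}{1-\kappa/2}\ge\kappa$. Comparing Fourier transforms gives
$$\psi_0=\frac1{c_\kappa}\int_{N^{1/2}/2}^{4N^{3/2}}K_{\eta,\kappa/2}*\psi_0\ \frac{d\eta}\eta .$$
Each function $K_{\eta,\kappa/2}*\psi_0*F$ lies in $\mathcal B_\eta$, has width 1, and has norm at most $C$. Combining (7), (10) and (11), we find
$$\gamma\le CN^{-1/2}+C\,B^{n+1}\ln(8N)\;\theta^{L(\sqrt N/2)}.$$
The last factor is at most $CN^{-c/n}$, with $c=\ln(1/\theta)/(4\ln B)$. Since $\ln(8N)\le C(n/c)N^{c/(2n)}$, part 1 follows.

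2. The class $\mathcal P_N$ has VC dimension at most 3, and $\log|\mathcal P_N|=O(\log N)$ by Sauer's (1972) lemma. The upper bounds follow from Theorem 4.

Conversely, suppose that $\rho_m\le\gamma/2$. Part 1 with $\beta=1/2$ gives
$$2/m\le\gamma\le C^mN^{-1/(Cm)},$$
and hence $\log N\le Cm^2$. This applies in particular to $m=\lceil4T^2/\gamma^2\rceil$. ■

The *disjoint union* of several classes lives on the disjoint union of their instance spaces, with each concept extended by $-1$ outside its own part. The classes $\mathcal H_{2,k}$, $k\ge1$, have a disjoint union of VC dimension 2. Indeed, the argument in Lemma 3 only involves two concepts with a common positive instance, and such concepts belong to the same part.

**Corollary 8** *In every learnable normed space $E$, the margin of $\mathcal P_N$ is $O(N^{-c})$ and that of $\mathcal H_{2,k}$ is $O(2^{-ck})$, where $c>0$ and the implied constants depend on $E$. Consequently, neither the class of all half-planes nor the disjoint union of the $\mathcal H_{2,k}$ has a positive margin in any learnable normed space.*

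**Proof.** Fix $n$ with $\rho_n(E)<1$. Apply Theorem 7, part 1, and Lemma 3 with $L=\lfloor k/n\rfloor$. ■

### 4.2 The fat-shattering dimension

Bound (1) does not reward low dimension. Half-planes on a grid have a tiny margin in $\mathbb R^3$, yet the fat-shattering dimension of $\mathbb R^3$ is at most 3 at every scale. We now give classes for which neither a large margin nor a low dimension is available.

Let $\mathcal H'_{d,k}$ be the disjoint union of $\mathcal H_{d,k}$ and the class of lines $y=ax+b$ over the field with $2^k$ elements. It has at most $2^{dk+1}$ concepts. Its VC dimension is $d$, by the argument in Lemma 3.

**Theorem 9** *Let $n=\lfloor\sqrt k/50\rfloor$. Assume that $n\ge20$ and $2\le d\le2^n/n$. If $\mathcal H'_{d,k}$ has margin $\gamma\le1/2$ in a normed space $E$, then*
$$\mathrm{fat}_E(\gamma)\ge\frac{(d-1)n}4=\Omega\Big(\sqrt{d\log|\mathcal H'_{d,k}|}\Big).$$

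This order is optimal by Theorem 4, part 1.

**Proof.** Suppose first that $\gamma\ge2^{-n}$, and put $m=(d-1)n\ge20$. Lemma 3 with $L=2500n$ gives
$$\rho_m\ge2^{-2/625}>1-\tfrac1{400}.$$
We extract a shattered set by a counting argument in the style of Elton (1983). Choose $z_1,\dots,z_m$ in the unit ball with $\mathbb E\|\sum_i\sigma_iz_i\|\ge(1-\frac1{400})m$. By Markov's inequality, at least half of the sign vectors $\sigma$ give norm at least $(1-\frac1{200})m$. For each such $\sigma$, a norming functional $w_\sigma$ satisfies $\sigma_i\,w_\sigma\cdot z_i\ge1/2$ outside an exceptional set of at most $m/100$ indices.

The entropy bound on binomial sums shows that there are at most $2^{0.1m}$ choices of an exceptional set together with the signs on it. Some choice is therefore shared by at least $2^{0.9m-1}\ge2^{0.85m}$ sign vectors, and these differ outside the exceptional set. Since $\sum_{i\le m/4}\binom mi\le2^{0.82m}$, Sauer's lemma shows that they shatter more than $m/4$ nonexceptional indices. Hence $\mathrm{fat}_E(\gamma)\ge\mathrm{fat}_E(1/2)>m/4$.

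Now suppose that $\gamma<2^{-n}$. We use a consequence of Forster's method due to Alon et al. (2016). Consider an $M\times M$ Boolean matrix with $\Delta\le M/2$ ones in each row and column, and with second singular value $\lambda$. Every real matrix that is positive at its ones and negative at its zeros has rank at least $\Delta/\lambda$.

Let $D$ be the incidence matrix of the lines $y=ax+b$ over the field of order $q=2^k$, with rows indexed by points. Then $\Delta=q$. Writing $\mathbf J_r$ for the $r\times r$ all-ones matrix, we have
$$DD^\top=q\mathbf I+\mathbf J_{q^2}-\mathbf I_q\otimes\mathbf J_q .$$
So $\lambda=\sqrt q$, and $\dim E\ge\sqrt q\ge2^n$.

By Auerbach's lemma and the Hahn–Banach theorem, $E$ contains $2^n$ unit vectors $z_i$ with biorthogonal functionals $z_i^*$ of norm 1. The functionals $2^{-n}\sum_i\pm z_i^*$ shatter these vectors with margin $2^{-n}$. Thus $\mathrm{fat}_E(\gamma)\ge2^n\ge dn$. ■

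### 4.3 Classes of VC dimension one

The restriction $d\ge2$ in our lower bounds is necessary.

**Proposition 10** *There is a normed space $E$ with $T(E)<\infty$ in which every finite class of VC dimension 1 has margin $1/10$.*

**Proof.** James (1978) constructed a nonreflexive Banach space $Y$ with $T(Y)<\infty$. By James (1964), every nonreflexive Banach space contains vectors $z_1,z_2,\dots$ and functionals $f_1,f_2,\dots$ of norm at most 1 such that $f_j\cdot z_i=3/4$ for $j\le i$ and $f_j\cdot z_i=0$ for $j>i$. Take $E=Y\oplus_2\mathbb R$.

Fix $h_0\in\mathcal H$ and let $S_x=\{h:h(x)\ne h_0(x)\}$. Any two of these sets are nested or disjoint, since otherwise the corresponding instances would be shattered. We can therefore number the concepts $2,3,\dots$ so that each $S_x$ is an interval $(u_x,v_x]$ with $1\le u_x\le v_x$. For the concept $h$ with number $j$, set
$$\phi(x)=\frac{h_0(x)}{\sqrt5}\,(z_{u_x}-z_{v_x},\,1),\qquad w_h=\frac1{\sqrt2}\,\big(f_j,\tfrac38\big).$$
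Both have norm at most 1, and $h(x)\,w_h\cdot\phi(x)=3/(8\sqrt{10})>1/10$. ■

### 4.4 Discussion and summary

Table 1 compares the best available bounds on our two simplest examples. Each margin entry is optimized over all feature maps.

| | Lines $\mathcal H_{2,k}$ | Half-planes $\mathcal P_N$ |
|---|---|---|
| Kernels: $1/\gamma^2$ | $2^{\Theta(k)}$ | $N^{\Theta(1)}$ |
| All $p\ge2$: $(p-1)/\gamma^2$ | $\Theta(k)$ | $\Theta(\log N)$ |
| All norms: $T^2/\gamma^2$ | $\Theta(\sqrt k)$ | $\Theta(\sqrt{\log N})$ |
| VC dimension | 2 | 3 |

Table 1: Optimal margin bounds as the family of norms grows.

In the first row, the lower bounds follow from Corollary 8, and the one for half-planes is the result of Hatami et al. (2022). The upper bounds in the first two rows use one feature per concept. The lower bounds in the second row follow from the argument in Remark 5; for half-planes, the adversary runs a binary search along one row of the grid. The third row is given by Theorems 4 and 7.

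Passing from kernels to $p$-norms thus gains an exponential factor, and passing to arbitrary norms gains a further square root. An unbounded gap to the VC dimension remains, and no choice of norm closes it.

## 5. Conclusions and open problems

We have determined the best worst-case margin bound available for finite classes when the norm and the feature map are unrestricted. It is of order $\sqrt{d\log|\mathcal H|}$ for VC dimension $d\ge2$, and it is bounded for $d=1$. Even the class of half-planes cannot be reduced to large margin classification in a learnable normed space. Several questions remain.

1. Theorem 4 is tight in the worst case, but particular classes may do much better. Which combinatorial parameter determines the optimal value of $T^2/\gamma^2$ for a given class?

2. The norm in Figure 1 is defined through the whole class, and we make no claim about computing it efficiently. By Remark 5, no on-line algorithm for it can have an $O(T^2/\gamma^2)$ mistake bound in general. Is there a simple batch counterpart of ALMA$_p$ for structured classes?

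3. Theorem 9 requires $k$ to be at least of order $\log^2d$, whereas Theorem 4 has no such restriction. Can this requirement be removed?
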